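# Limits of Levelable Energies for Gaussian Denoising: Independent Level Cuts, Large Neighborhoods and Non-Convex Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** A levelable energy is a sum of binary energies, one for each level set. Darbon and Sigelle minimize it by independent cuts in the convex case, and otherwise by one cut that couples all levels. We show that independence has a statistical price. Consider a periodic image with $n$ pixels, observed in white Gaussian noise of fixed variance. With the quadratic data term, independent cuts have mean squared error at least $c\,n^{-4/7}$ somewhere in a five-parameter family of smooth perturbations of any given image. This holds for all submodular binary energies, whatever their order, range, and dependence on site and level. For arbitrary pixelwise data terms we obtain the bound $c\,n^{-2/7}$ on the maximum error. The exponent $4/7$ is sharp for $C^2$ images with non-degenerate critical points: a total variation with $O(n^{1/7})$ neighbors attains it up to logarithms. In contrast, a total variation with site-dependent weights and non-convex single-site terms attains the minimax order $n^{-2/3}$ on $C^2$ balls. The side of the image is a power of two, and in both constructions the number of grey levels grows with $n$.

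**Keywords:** levelable functions, total variation, level sets, graph cuts, staircasing, risk lower bounds

## 1. Introduction

Restoration by total variation (TV) [16] can be computed exactly, one level set at a time [3, 5, 9]. In [6], Darbon and Sigelle isolate the structure behind this fact and call it *levelable*. The energies concerned have the form

$$E_v(u)=\sum_s f_s(u_s,v_s)+\sum_\lambda P_\lambda(\{u>\ell_\lambda\}), \tag{1}$$

where $v$ is the observed image, the $\ell_\lambda$ are the grey levels and the $P_\lambda$ are set functions. We always take the $P_\lambda$ submodular, as graph cuts require. When the local conditional energies are convex, the levels are solved independently. Otherwise they are tied together in a much larger graph.

TV is known to turn smooth ramps into staircases [12, 14]. The class (1) is far larger than TV, so one may hope that a better choice of the $P_\lambda$ restores smooth images accurately and still permits independent cuts. In this paper we determine how far such a choice can go for $n$ pixels in Gaussian noise.

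First we prove a lower bound for the whole class. With the quadratic data term, independent cuts cannot have a worst-case mean squared error of order less than $n^{-4/7}$, even on a five-parameter family of smooth images. To reach $n^{-2/3}$, levels must be coupled across a grey range of order at least $n^{-1/6}$. A companion bound in the maximum norm allows any pixelwise data term. The lower bounds that we know concern either TV itself [21] or all estimators on a TV ball [17]. Bach [1] studies general submodular penalties on level sets, including conditions for the recovery of level sets. Our proof borrows the test functions of Korovkin [13] and the integration by parts of the van Trees inequality [7]. Its new step shows that pixels of different grey levels have little influence on each other.

Then we show that the exponent is attained by a pairwise levelable energy, on smooth images with non-degenerate critical points. For the usual 4-connected TV, Hütter and Rigollet [10] give the bound $n^{-1/2}$, up to logarithms, on Lipschitz images. Faster rates are known for images made of rectangles [4, 21], and for a penalty on mixed second differences [15], which lies outside our class. Enlarging the neighborhood to reduce anisotropy is an idea of Boykov and Kolmogorov [2]. The exponent $2/7$ is familiar from the estimation of a single density contour [8, 20]. There the contour ranges over an infinite-dimensional class. Here five parameters suffice, because the obstruction lies in the method.

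Last we construct a non-convex levelable energy that attains $n^{-2/3}$, the classical minimax order for $C^2$ images [18]. It has the quadratic data term, and its only non-convex terms penalize the parity of some grey levels. The coupled graph of [6] is therefore more accurate, by a power of $n$, than every scheme of independent cuts with that data term.

Section 2 fixes the notation. Section 3 states the lower bounds, and Sections 4 and 5 give the two constructions. The longer proofs are collected in the Appendix.

## 2. Recalls

The set of sites is $S=(\mathbb Z/N\mathbb Z)^2$, where $N$ is a power of two, and $n=N^2$. The grey levels are finitely many reals $\ell_0<\dots<\ell_{L-1}$. In (1), each $f_s$ is real-valued and Borel in $v_s$, and each $P_\lambda:2^S\to\mathbb R$ satisfies

$$P_\lambda(A\cup A')+P_\lambda(A\cap A')\le P_\lambda(A)+P_\lambda(A').$$

This covers all single-site terms and all the pairwise potentials of [6, Proposition 5]. Up to a term independent of $u$, we have $E_v(u)=\sum_{\lambda=0}^{L-2}E_v^\lambda(\{u>\ell_\lambda\})$, where

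$$E_v^\lambda(A)=P_\lambda(A)+\sum_{s\in A}\big(f_s(\ell_{\lambda+1},v_s)-f_s(\ell_\lambda,v_s)\big). \tag{2}$$

The energy $E_v$ is submodular for the pointwise maximum and minimum. It thus has a smallest minimizer $\hat u=\hat u(v)$, which we take as the restored image.

**Definition 1.** The energy is *level-independent* if, for all $v$ and $\lambda$, the set $\{\hat u>\ell_\lambda\}$ is the smallest minimizer of $E_v^\lambda$.

We also consider partial coupling. A *slab* is an interval $I=\{\lambda_1,\dots,\lambda_2\}$ of level indices. Its grey range is $[\ell_{\lambda_1},\ell_{\lambda_2+1})$.

**Definition 2.** The energy *splits at height* $\eta\ge0$ if the level indices can be partitioned into slabs such that:

- for every $v$ and every slab $I$, the family $(\{\hat u>\ell_\lambda\})_{\lambda\in I}$ is the smallest minimizer of $\sum_{\lambda\in I}E_v^\lambda(A_\lambda)$ among nested families;
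- every slab with at least two indices has a grey range of length at most $\eta$.

Level independence is the case $\eta=0$. The next lemma is [6, Proposition 7]. We include the usual lattice argument [19] in order to settle ties.

**Lemma 1.** *If the grey levels are equally spaced and $E_v$ is convex in each variable $u_s$ separately, for every $v$, then the energy is level-independent.*

**Proof:** For $A'\subset A$ and $s\notin A$, convexity gives
$$E_v^\lambda(A\cup\{s\})-E_v^\lambda(A)\le E_v^{\lambda+1}(A'\cup\{s\})-E_v^{\lambda+1}(A').$$
Now let $A$ and $A'$ be the smallest minimizers at levels $\lambda$ and $\lambda+1$. Adding the sites of $A'\setminus A$ one at a time yields
$$0\le E_v^\lambda(A\cup A')-E_v^\lambda(A)\le E_v^{\lambda+1}(A')-E_v^{\lambda+1}(A\cap A').$$
Hence $A'\subset A$. The smallest minimizers are nested, so they are the level sets of $\hat u$. □

We observe $v=\theta+\sigma\xi$, where the $\xi_s$ are independent standard Gaussian variables and $\sigma>0$ is fixed. The risk is
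$$R(\theta)=\frac1n\sum_s\mathbb E(\hat u_s-\theta_s)^2 .$$
A function $\theta$ on $(\mathbb R/\mathbb Z)^2$ is identified with the image $\theta_s=\theta(s/N)$. For $B\ge1$, let $\Theta_B$ be the set of $C^2$ functions with $|\theta|\le1$, $|\nabla\theta|\le B$ and $\|\nabla^2\theta\|\le B$. Let $\Theta_B^*$ consist of those that also satisfy

$$\operatorname{area}\{|\nabla\theta|\le t\}\le Bt^2\quad\text{for all }t>0. \tag{3}$$

Every $C^2$ function with $|\theta|\le1$ and non-degenerate critical points belongs to some $\Theta_B^*$.

## 3. Lower Bounds for Independent Levels

The energies in this section may be designed with full knowledge of $n$, $\sigma$ and the family of images below.

### 3.1. A Five-Parameter Family

For $x=s/N$, set
$$b(s)=(\cos2\pi x_1,\ \sin2\pi x_1,\ \cos2\pi x_2,\ \sin2\pi x_2).$$
Fix any image $\theta^0\in\mathbb R^S$ and any $a\in(0,1]$, and define

$$\theta^\omega_s=\theta^0_s+\omega_0+\sum_{i=1}^4\omega_ib_i(s),\qquad\omega\in[-a,a]^5. \tag{4}$$

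We measure distances by $\rho(s,t)=|b(s)-b(t)|$, so that

$$\rho(s,t)^2=4-2\,b(s)\cdot b(t). \tag{5}$$

We give $\omega$ the density $p(\omega)=\prod_{i=0}^4a^{-1}\cos^2(\pi\omega_i/2a)$ on $[-a,a]^5$. It vanishes on the boundary and satisfies $\int|\partial_ip|=2/a$. The sites close to $s$ both in position and in grey level form the set
$$Z_s=\{t:\ \rho(s,t)^2\le\varepsilon,\ |\theta^\omega_t-\theta^\omega_s|\le\varepsilon'\}.$$

**Lemma 2.** *For all $s$ and all $\varepsilon,\varepsilon'>0$, we have $\int|Z_s|\,p\,d\omega\le1+2n\varepsilon'\sqrt\varepsilon/a$.*

**Proof:** For $t\ne s$, the difference $\theta^\omega_t-\theta^\omega_s$ is affine in $\omega$, and one of its coefficients has modulus at least $\rho(s,t)/2$. It therefore lies in $[-\varepsilon',\varepsilon']$ with probability at most $4\varepsilon'/(a\rho(s,t))$. At most $8j$ sites lie at periodic $\ell^\infty$ distance $j$ from $s$, and they satisfy $\rho\ge4j/N$. So the sum of $1/\rho(s,t)$ over $0<\rho(s,t)\le\sqrt\varepsilon$ is at most $n\sqrt\varepsilon/2$. □

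### 3.2. The Quadratic Data Term

**Proposition 1.** *There is $c=c(a,\sigma)>0$ with the following property. If an energy (1) has $f_s(u_s,v_s)=\frac12(u_s-v_s)^2$ and splits at height $\eta$, then*
$$\sup_{\omega\in[-a,a]^5}R(\theta^\omega)\ \ge\ c\,\min\{n^{-4/7},\,(n\eta)^{-4/5}\}.$$
*For a level-independent energy the bound is $c\,n^{-4/7}$.*

The proof is in Appendix A. Its principle is as follows. Suppose the error is $\delta$. Influences between pixels are non-negative, so (5) confines most of them to a distance of order $\sqrt\delta$. Within each slab they are also symmetric, which confines most of them to a grey difference of order $\delta+\eta$. Only about $n\sqrt\delta\,(\delta+\eta)$ pixels are left to average out the noise, while about $\delta^{-2}$ are needed.

In particular, a risk $O(n^{-2/3})$ on the family (4) requires $\eta\ge c'n^{-1/6}$ for large $n$. By comparison, least squares on this family has risk at most $5\sigma^2/n$.

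### 3.3. Arbitrary Data Terms

The next result covers the $L^p$ data terms of [6] and any other pixelwise choice.

**Proposition 2.** *There is $c=c(a,\sigma)>0$ such that, for every level-independent energy (1), some image of the family (4) satisfies*
$$\mathbb P\big(\|\hat u-\theta^\omega\|_\infty>c\,n^{-2/7}\big)\ge\tfrac14 .$$

The proof is in Appendix B.

## 4. A Convex Levelable Energy Attaining the Bound

Let $r=N^{1/7}$ and $m=\lceil r^2\rceil$. For $0\le j<m$, let $\tau_j=(\cos\frac{\pi j}m,\sin\frac{\pi j}m)$, let $\nu_j$ be a unit normal to $\tau_j$, and set
$$\|x\|_j^2=r^{-2}(x\cdot\tau_j)^2+r^2(x\cdot\nu_j)^2 .$$
This quadratic form has determinant one. Lagrange–Gauss reduction thus gives a basis $\mathcal B_j=\{e,e'\}$ of $\mathbb Z^2$ with $\|e\|_j\|e'\|_j\le2$.

A clique *type* is a pair $i=(j,e)$ with $e\in\mathcal B_j$. Its weight is $w_i=\beta/\|e\|_j$, where $\beta=\log^2N$. The grey levels are the multiples of $1/n$ in $[-1,1]$, and the energy is

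$$E_v(u)=\frac12\sum_s(u_s-v_s)^2+\sum_{i=(j,e)}w_i\sum_s|u_{s+e}-u_s|. \tag{6}$$

It is translation invariant and has the form of [6, Proposition 6]. Its connectivity is at most $4m=O(n^{1/7})$. By Lemma 1 it is level-independent.

**Proposition 3.** *For $N\ge N_0(B,\sigma)$, the energy (6) satisfies*
$$\sup_{\theta\in\Theta_B^*}R(\theta)\le C(B,\sigma)\,n^{-4/7}\log^6n .$$

The proof is in Appendix C.

Take $\theta^0=\frac14(\cos2\pi x_1+\cos2\pi x_2)$ and $a=1/20$. Each $\theta^\omega$ is then a constant plus one sinusoid in each coordinate, with amplitudes in $[0.2,0.31]$, and it belongs to $\Theta_{13}^*$. Propositions 1 and 3 give the following.

**Corollary 1.** *Fix $B\ge13$ and $\sigma>0$. Among level-independent energies with the quadratic data term, the best worst-case risk on $\Theta_B^*$ is $n^{-4/7+o(1)}$.*

## 5. A Non-Convex Levelable Energy Beating the Bound

A quadratic potential is a sum of shifted absolute values $|x-y+i|$. This underlies the graph of Ishikawa [11] and that of [6, Section 5]. Such shifts are not levelable, but we can make the pixels produce them.

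### 5.1. Shifting a Grey Level

For integers $x,x',y,z$, define
$$W(x,x',y,z)=|x-y|+|y-x'|+|x-z|+|z-x'|+x-x'+2\cdot\mathbb 1_{y\text{ odd}}+2\cdot\mathbb 1_{z\text{ even}}-1 .$$

**Lemma 3.** *We have $W\ge0$. Equality holds if and only if $x'=x+1$, $y$ is the even element of $\{x,x'\}$, and $z$ is the odd one.*

**Proof:** Let $t=x'-x$. The four absolute values add up to at least $2|t|$, so a wrong parity gives $W\ge1$. With the right parities we have $y\ne z$, and they also add up to at least $2|y-z|\ge2$. Hence $W\ge\max(2,2|t|)-t-1$, which is positive unless $t=1$. For $t=1$, equality holds exactly when $y,z\in[x,x']$. □

### 5.2. The Energy

Let $h$ be the power of two with $N^{1/3}/2<h\le N^{1/3}$. Set
$$q=\lfloor(h^2-1)/6\rfloor,\qquad\Delta=\frac{20B}{hN}.$$
The grey levels are the multiples of $\Delta$ in $[-3,3]$, so $L=O(n^{2/3})$.

Cut $S$ into square cells of side $h$. In each cell $c$, choose $6q+1$ distinct sites. Denote their values by $x_{c,i}$ for $-q\le i\le q$, and by $y_{c,i}$ and $z_{c,i}$ for $-q\le i<q$. Let $O_c$ be the set of remaining sites of the cell, and put
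$$W_c(u)=\sum_{i=-q}^{q-1}W\Big(\frac{x_{c,i}}\Delta,\frac{x_{c,i+1}}\Delta,\frac{y_{c,i}}\Delta,\frac{z_{c,i}}\Delta\Big)+\sum_{s\in O_c}\frac{|u_s-x_{c,0}|}\Delta .$$
The energy is

$$E_v(u)=\frac12\sum_s(u_s-v_s)^2+n^3\sum_cW_c(u)+\frac{h^4\Delta}2\sum_{(c,c')}\sum_{i=-q}^q|x_{c,i}-x_{c',0}|, \tag{7}$$

where $c'$ runs over the right and upper neighbors of $c$.

This is a weighted TV with $O(n)$ cliques, plus single-site terms. It is therefore levelable. The graph of [6, Section 4], with site-dependent weights, minimizes it exactly.

**Proposition 4.** *For $N\ge N_0(B,\sigma)$ and every $\theta\in\Theta_B$, the energy (7) satisfies*
$$R(\theta)\le C\,n^{-2/3},\qquad\mathbb P\big(\|\hat u-\theta\|_\infty>C\,n^{-1/3}\sqrt{\log n}\big)\le\frac2n,$$
*where $C=C(B,\sigma)$.*

The proof is in Appendix D. Both estimates lie below the bounds that Section 3 imposes on level-independent energies.

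## 6. Conclusion

For smooth images with non-degenerate critical points in Gaussian noise, the best exponent for independent level cuts with the quadratic data term is $4/7$. Pairwise TV terms reach it, and neither submodular cliques of higher order nor level-dependent weights can improve it. Coupling the levels raises the exponent to $2/3$ within the levelable class.

The two constructions are designed to establish these exponents, and we make no claim about their performance at practical image sizes. We have not determined the best exponent for independent cuts on all of $\Theta_B$, without (3). We also do not know whether the dependence on $\eta$ in Proposition 1 is sharp, or whether (7) has a translation-invariant counterpart.

## Appendix

### A. Proof of Proposition 1

Let $\delta>0$ satisfy $R(\theta^\omega)\le\delta^2$ for all $\omega$. We may assume $\delta\le a/100$. We write $\theta$ for $\theta^\omega$, and set
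$$\varepsilon=100\delta/a,\qquad\varepsilon'=\varepsilon+10\eta,\qquad\langle X_s\rangle=\frac1n\sum_s\int X_s\,p\,d\omega .$$

**Influences.** For $y\in\mathbb R$, let $Q_s^y=\mathbb P(\hat u_s>y)$. This is a smooth function of $\theta\in\mathbb R^S$. Set $K^y_{st}=\partial Q_s^y/\partial\theta_t$, which vanishes unless $\ell_0\le y<\ell_{L-1}$. Differentiating the Gaussian density gives

$$K_{st}:=\int K_{st}^y\,dy=\frac{\partial\,\mathbb E\hat u_s}{\partial\theta_t}=\frac1\sigma\,\mathbb E\big[(\hat u_s-\theta_s)\,\xi_t\big]. \tag{8}$$

We need two properties of these matrices.

(i) *$K_{st}^y\ge0$.* Let $u=\hat u(v)$ and $u'=\hat u(v')$. Add the inequalities $E_v(u)\le E_v(u\vee u')$ and $E_{v'}(u')\le E_{v'}(u\wedge u')$. Submodularity then gives
$$\sum_s(v_s-v'_s)(u'_s-u_s)_+\le0.$$
So $u'\le u$ whenever $v'<v$ at every site. By continuity, $Q^y_s$ is non-decreasing in each $\theta_t$.

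(ii) *If $Y$ is the grey range of a slab, then $\int_YK^y\,dy$ is symmetric.* Let $u^Y_s=\int_Y\mathbb 1_{u_s>y}\,dy$. By (2), the energy of the slab is $-\sum_sv_su_s^Y$ plus a term independent of $v$. Let $-\Phi(v)$ be its minimum over nested families. Then $\Phi$ is a maximum of finitely many affine functions. By Definition 2, its gradient is $\hat u^Y(v)$ almost everywhere. Hence $\int_YK^y\,dy$ is the Hessian of $\theta\mapsto\mathbb E\,\Phi(\theta+\sigma\xi)$.

**Localization in space.** Put $b_0=1$. For $0\le i\le4$, integration by parts in $\omega_i$ gives
$$d_{i,s}:=\int\Big(\sum_tK_{st}b_i(t)-b_i(s)\Big)p\,d\omega=-\int(\mathbb E\hat u_s-\theta_s)\,\partial_ip\,d\omega .$$
Thus $\frac1n\sum_s|d_{i,s}|\le2\delta/a$. The case $i=0$ yields

$$\Big|\Big\langle\sum_tK_{st}\Big\rangle-1\Big|\le0.02. \tag{9}$$

By (5) and $|b(s)|^2=2$,

$$\Big\langle\sum_tK_{st}\,\rho(s,t)^2\Big\rangle=\frac1n\sum_s\Big(4d_{0,s}-2\sum_{i=1}^4b_i(s)d_{i,s}\Big)\le\frac{24\delta}a=0.24\,\varepsilon. \tag{10}$$

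**Localization in grey level.** Let $\zeta(x)=\min(|x|/\varepsilon',1)$. For every $y$,
$$\zeta(\theta_s-\theta_t)\le\zeta(\theta_s-y)+\zeta(\theta_t-y).$$
On a slab with one index, $K^y$ does not depend on $y$, so it is symmetric. There we use this inequality for each $y$. On any other slab we use it at the midpoint $y_0$ of the range, apply (ii), and then use $\zeta(\theta_s-y_0)\le\zeta(\theta_s-y)+\eta/(2\varepsilon')$. Since $\sum_tK^y_{st}=\partial Q_s^y/\partial\omega_0$, summing over the slabs gives

$$\sum_{s,t}K_{st}\,\zeta(\theta_s-\theta_t)\le2\sum_s\int\zeta(\theta_s-y)\frac{\partial Q^y_s}{\partial\omega_0}\,dy+\frac\eta{\varepsilon'}\sum_{s,t}K_{st}. \tag{11}$$

Fix $s$, $y$ and $\omega_1,\dots,\omega_4$. The function $g(\omega_0)=p(\omega)\,\zeta(\theta_s-y)$, extended by zero, is Lipschitz and compactly supported. It vanishes where $\theta_s=y$. Therefore $\int g'\,\mathbb 1_{\theta_s>y}\,d\omega_0=0$, and
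$$\int g\,\frac{\partial Q_s^y}{\partial\omega_0}\,d\omega_0=-\int g'\,\big(Q_s^y-\mathbb 1_{\theta_s>y}\big)\,d\omega_0\le\int\Big(|\partial_0p|+\frac p{\varepsilon'}\Big)\big|Q_s^y-\mathbb 1_{\theta_s>y}\big|\,d\omega_0 .$$
Moreover, $\int|Q_s^y-\mathbb 1_{\theta_s>y}|\,dy=\mathbb E|\hat u_s-\theta_s|$, whose average over $s$ is at most $\delta$. With (9) and (11), we obtain

$$\Big\langle\sum_tK_{st}\,\zeta(\theta_s-\theta_t)\Big\rangle\le2\delta\Big(\frac2a+\frac1{\varepsilon'}\Big)+1.02\,\frac\eta{\varepsilon'}\le0.17. \tag{12}$$

**Counting.** If $t\notin Z_s$, then $\rho(s,t)^2>\varepsilon$ or $\zeta(\theta_s-\theta_t)=1$. Since $K_{st}\ge0$, the estimates (9), (10) and (12) imply
$$\Big\langle\sum_{t\in Z_s}K_{st}\Big\rangle\ge0.98-0.24-0.17\ge\frac12 .$$
The set $Z_s$ does not depend on the noise. By (8) and the Cauchy–Schwarz inequality, the left side is at most $\delta\,\langle|Z_s|\rangle^{1/2}/\sigma$. Lemma 2 now gives
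$$\frac{\sigma^2}4\le\delta^2+C(a)\,n\,\delta^{7/2}+C(a)\,n\,\eta\,\delta^{5/2}.$$
One of the three terms is at least $\sigma^2/12$. Hence $\delta\ge c\min\{n^{-2/7},(n\eta)^{-2/5}\}$. □

### B. Proof of Proposition 2

Let $\delta=c\,n^{-2/7}$ with $c\le a/3$, and let $\varepsilon=\varepsilon'=40\delta/a$. Fix a site $s$. Lemma 2, applied with $a/2$, provides $\omega\in[-a/2,a/2]^5$ such that $|Z_s|\le1+4n\varepsilon^{3/2}/a$. Set
$$\theta=\theta^\omega,\qquad\theta'_t=\theta_t+3\delta-\frac a8\rho(s,t)^2 .$$
By (5), $\theta'$ also belongs to the family (4).

Let $Z=\{t\in Z_s:|\theta'_t-\theta_t|\le3\delta\}$, and let $v,v'$ be observations of $\theta,\theta'$. By Pinsker's inequality, the total variation distance between the laws of their restrictions to $Z$ is at most $3\delta\sqrt{|Z|}/(2\sigma)$. This is at most $1/4$ when $c=c(a,\sigma)$ is small. We can thus couple $v$ and $v'$ so that they agree on $Z$ with probability at least $3/4$.

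Suppose the proposition fails. Then there are $v,v'$ that agree on $Z$ and whose restorations satisfy $\|u-\theta\|_\infty\le\delta$ and $\|u'-\theta'\|_\infty\le\delta$. Put
$$y=\theta_s+\delta,\qquad A=\{u>y\},\qquad A'=\{u'>y\}.$$
We have $u_s\le y<u'_s$. Thus $s\in A'\setminus A$, and $\ell_\lambda\le y<\ell_{\lambda+1}$ for some $\lambda$. The sets $A$ and $A'$ are the smallest minimizers of $E_v^\lambda$ and $E_{v'}^\lambda$.

Let $t\in A'\setminus A$. Then $\theta_t\le\theta_s+2\delta$ and $\theta'_t>\theta_s$. It follows that
$$-2\delta<\theta'_t-\theta_t\le3\delta,\qquad\rho(s,t)^2<\varepsilon,\qquad|\theta_t-\theta_s|\le3\delta .$$
Hence $A'\setminus A\subset Z$, and the data terms of $E^\lambda_v$ and $E^\lambda_{v'}$ agree on $A'\setminus A$. Submodularity of $P_\lambda$ gives
$$E_{v'}^\lambda(A')-E_{v'}^\lambda(A\cap A')\ge E_v^\lambda(A\cup A')-E_v^\lambda(A)\ge0 .$$
So $A\cap A'$ minimizes $E_{v'}^\lambda$. It does not contain $s$, which contradicts the minimality of $A'$. □

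### C. Proof of Proposition 3

Constants depend only on $B$ and $\sigma$, and $N$ is large. As in [10], we write most of the noise as the divergence of a flow. Here the flow follows the level lines of $\theta$.

Write $G(s)=\nabla\theta(s/N)$. For a type $i=(j,e)$, the definition of $\|\cdot\|_j$ and the choice of $\mathcal B_j$ give

$$|e|\le r\|e\|_j,\qquad|e\cdot\nu_j|\le\|e\|_j/r,\qquad1/r\le\|e\|_j\le2r. \tag{13}$$

In particular $|e|\le2r^2$, and $\nabla\theta$ varies by at most $B|e|/N\le r^{-2}$ along an edge.

**A duality bound.** Let $D_iu(s)=u_{s+e}-u_s$, with adjoint $D_i^*z(s)=z(s-e)-z(s)$. Suppose that $z=(z_i)$ satisfies $|z_i(s)|\le w_i$ everywhere. Put
$$y=v-\sum_iD_i^*z_i,\qquad T(u)=\sum_{i,s}\big(w_i|D_iu(s)|-z_i(s)D_iu(s)\big)\ge0 .$$
Up to a constant, $E_v(u)=\frac12\|u-y\|^2+T(u)$. Let $\tilde\theta$ be $\theta$ rounded to the grey levels. From $E_v(\hat u)\le E_v(\tilde\theta)$ we get
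$$\|\hat u-\tilde\theta\|^2\le4\|\tilde\theta-y\|^2+4T(\tilde\theta).$$
Since $\|\tilde\theta-\theta\|_\infty\le1/n$ and $\sum_iw_i\le2m\beta r$, it follows that

$$\|\hat u-\theta\|^2\le C\big(\|y-\theta\|^2+T(\theta)+\beta r^3\big). \tag{14}$$

We shall take $z=z^0+z^1$, where $z^1$ carries the noise and $z^0$ is deterministic.

**Spreading a unit mass.** Fix $j$, write $\mathcal B_j=\{e,e'\}$, and let $M=r^4$. Consider the uniform probability $\mu$ on
$$\{ke+k'e':\ 0\le k<\alpha,\ 0\le k'<\alpha'\},$$
starting from $\alpha=\alpha'=1$. As long as the smaller of the side lengths $\alpha\|e\|_j$ and $\alpha'\|e'\|_j$ is less than $M$, double that side.

Suppose the side along $e$ is doubled, and let $\mu'$ be the new measure. Then $\mu-\mu'=D_{(j,e)}^*F$, where $F=-\frac12\sum_{0\le k<\alpha}\mu(\cdot-ke)$. We have
$$\|F\|_2\le\frac12\sqrt{\frac\alpha{\alpha'}}\le\frac12\sqrt{\frac{\|e'\|_j}{\|e\|_j}}\le\frac1{\|e\|_j}.$$
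The process stops after $O(\log N)$ steps, with both side lengths in $[M,2M]$. At that point $\alpha\alpha'\ge M^2/2$. Summing over the steps, we obtain a probability $\mu_j$ and functions $F_{(j,e)}$ such that

$$\mathbb 1_{\{0\}}-\mu_j=\sum_{e\in\mathcal B_j}D^*_{(j,e)}F_{(j,e)},\qquad\|\mu_j\|_2^2\le\frac2{r^8},\qquad\|F_{(j,e)}\|_2\le\frac{C\log N}{\|e\|_j}. \tag{15}$$

All supports lie within Euclidean distance $4Mr=4r^5<N/2$ of the origin, so (15) also holds on $S$.

**The noise flow.** For each $s$, choose $j(s)$ with $|G(s)\cdot\tau_{j(s)}|\le4B/r^2$. For $i=(j,e)$, define
$$z_i^1(t)=\sigma\sum_{s:\,j(s)=j}\xi_sF_i(t-s).$$
This is a centered Gaussian variable with standard deviation at most $Cw_i/\log N$. A union bound shows that $|z^1_i(t)|\le w_i$ for all $i,t$, with probability at least $1-1/n$. By (15),

$$\mathbb E\Big\|\sigma\xi-\sum_iD_i^*z_i^1\Big\|^2=\sigma^2\sum_s\|\mu_{j(s)}\|_2^2\le\frac{2\sigma^2n}{r^8}. \tag{16}$$

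Over a distance $4r^5$, the vector $G$ varies by at most $4B/r^2$. Hence $z_i^1(t)=0$ unless $|G(t)\cdot\tau_j|\le8B/r^2$.

**The deterministic flow.** Let $\chi$ be the odd function that equals $0$ on $[0,8B]$, equals $1$ on $[8B+1,\infty)$, and is affine in between. Define
$$z_i^0(s)=w_i\,\big|\chi\big(r^2G(s)\cdot\tau_j\big)\big|\;\chi\big(r^2G(s)\cdot e/|e|\big).$$
The supports of $z^0_i$ and $z^1_i$ are disjoint. So $z=z^0+z^1$ is admissible in (14) with probability at least $1-1/n$.

Let $\kappa=8B+2$. At a site $s$, we sort the types into three kinds and give each a cost $\Lambda_i(s)$:

1. if $|G\cdot\tau_j|\le\kappa/r^2$, then $\Lambda_i=r$;
2. otherwise, if $|G\cdot e|\le\kappa|e|/r^2$, then $\Lambda_i=|e|/\|e\|_j\le r$;
3. in all other cases, $\Lambda_i=0$.

When $z$ is admissible, we claim that

$$|D_i^*z^0_i(s)|\le\frac{C\beta r^2}N\Lambda_i(s),\qquad w_i|D_i\theta(s)|-z_i(s)D_i\theta(s)\le\frac{C\beta}{r^2N}\Lambda_i(s). \tag{17}$$

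For the third kind, $z^1_i(s)=0$ and $z_i^0(s-e)=z_i^0(s)=w_i\operatorname{sign}D_i\theta(s)$. Both left sides vanish.

For the other two kinds, $\chi$ is 1-Lipschitz, so $|D_i^*z_i^0|\le2w_ir^2B|e|/N$. This gives the first inequality. The left side of the second is at most $2w_i(|G\cdot e|+|e|/r^2)/N$. This suffices for the second kind. For the first kind, (13) gives $|G\cdot e|+|e|/r^2\le(\kappa+B+1)\|e\|_j/r$. This proves (17).

**Summing the costs.** Let $\Lambda=\sum_i\Lambda_i$ and $g=\max(|G|,r^{-2})$. We show that

$$\Lambda(s)\le Cr\big(g(s)^{-1}+\log N\big). \tag{18}$$

If $|G|\le r^{-2}$, this follows from $\Lambda\le2mr$. Otherwise, let $\varphi_j=|G\cdot\tau_j|/|G|$ be the sine of the angle between $\tau_j$ and the line $G^\perp$. The $k$-th smallest $\varphi_j$ is at least $(k-1)/m$. So at most $C/g$ indices satisfy $\varphi_j\le2\kappa/(r^2g)$, and they contribute at most $Cr/g$.

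For any other $j$, only the second kind can contribute. For that kind, the sine of the angle between $e$ and $G^\perp$ is at most $\varphi_j/2$. Thus $|e\cdot\nu_j|\ge|e|\varphi_j/2$, and (13) gives $\Lambda_i\le\min(r,2/(r\varphi_j))$. These terms add up to at most $Cr\log N$. This proves (18).

For $t\ge r^{-2}$, the inequality $|G(s)|\le t$ implies $|\nabla\theta|\le2t$ on the whole pixel $s$. By (3), it holds for at most $4Bt^2n$ sites. Summing over dyadic values of $t$ gives $\sum_sg(s)^{-2}\le Cn\log N$. Therefore
$$\sum_s\Lambda(s)^2\le Cnr^2\log^2N,\qquad\sum_s\Lambda(s)\le Cnr\log N .$$

When $z$ is not admissible, we still have $|\hat u_s-\theta_s|\le2$. Combining (14), (16) and (17), we obtain
$$R(\theta)\le C\Big(\frac1{r^8}+\frac{\beta^2r^6\log^2N}{N^2}+\frac{\beta\log N}{rN}+\frac{\beta r^3}n\Big).$$
With $r=N^{1/7}$ and $\beta=\log^2N$, this is at most $CN^{-8/7}\log^6N$. □

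### D. Proof of Proposition 4

Constants depend only on $B$ and $\sigma$, and $N$ is large. Recall that $h^3\le N<8h^3$. We compare $\hat u$ with a linear smoother on the grid of cells.

**The linear smoother.** Let $\bar v_c$ and $\bar\theta_c$ be the cell means. The variables $\bar v_c-\bar\theta_c$ are independent centered Gaussians of variance $\sigma^2/h^2$. Define $\phi$ by

$$\phi_c+h^2\sum_{c'\sim c}(\phi_c-\phi_{c'})=\bar v_c, \tag{19}$$

where the sum runs over the four neighbors of $c$. Then $\phi=k*\bar v$, and $k$ is a probability kernel by the maximum principle.

Let $N'=N/h$. At a frequency $l\in(-N'/2,N'/2]^2$, the Fourier multiplier of $k$ lies between $0$ and $(1+16h^2|l|^2/N'^2)^{-1}$. Parseval's identity and $h\le N'$ give $\|k\|_2\le C/h$. Testing the equation of $k$ against $k$ gives
$$h^2\sum_{(c,c')}(k_c-k_{c'})^2\le k_0\le C/h .$$
Consequently, for adjacent cells,
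$$\operatorname{Var}\phi_c\le Ch^{-4},\qquad\operatorname{Var}(\phi_c-\phi_{c'})\le Ch^{-5}.$$

The first differences of $\bar\theta$ are at most $Bh/N$ in modulus, and its second differences at most $Bh^2/N^2$. Hence
$$|\mathbb E(\phi_c-\phi_{c'})|\le Bh/N,\qquad|\mathbb E\phi_c-\bar\theta_c|\le2Bh^4/N^2\le2Bh^{-2}.$$
Since $h/N\ge h^{-2}/8$, Gaussian tail bounds show that the following event has probability at least $1-1/n$:

$$\|v\|^2\le n^2,\qquad\|\phi\|_\infty\le2,\qquad|\phi_c-\phi_{c'}|\le2Bh/N\ \text{ for all }c\sim c'. \tag{20}$$

Note that $2Bh/N\le(q-2)\Delta$. In the next two steps we assume (20).

**The form of the minimizer.** By Lemma 3, there is an image with $W_c=0$ and $x_{c,0}=0$ in every cell. Its energy is at most $n^2+Cn<n^3$, because $h^4q^2\Delta^2\le C$. All terms of (7) are non-negative and each $W_c$ is an integer. So $W_c(\hat u)=0$ for all $c$.

Write $x_c$ for the value $x_{c,0}$ in $\hat u$. Lemma 3 gives $x_{c,i}=x_c+i\Delta$ and $\{y_{c,i},z_{c,i}\}=\{x_{c,i},x_{c,i+1}\}$. All values in the cell are thus within $q\Delta$ of $x_c$, and their mean is exactly $x_c$. Two adjacent cells interact through $\frac12h^4\Delta\,H(x_c-x_{c'})$, where
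$$H(t)=\sum_{i=-q}^q|t+i\Delta| .$$
The function $H$ is even and convex. For $|t|\le q\Delta$, its right derivative is $2\lfloor t/\Delta\rfloor+1\ge2t/\Delta-1$.

**A maximum principle.** Let $c$ maximize $x_c-\phi_c$, and suppose that this maximum is positive. Lower every value in the cell $c$ by $2\Delta$. The new values are grey levels, since $x_c>-2$ and $(q+2)\Delta\le1$. The parities are preserved, so $W_c$ remains zero.

The data term decreases by $2\Delta h^2(x_c-\bar v_c-\Delta)$. For each neighbor $c'$ we have $x_c-x_{c'}\ge\phi_c-\phi_{c'}$. By convexity and (20),
$$H(x_c-x_{c'})-H(x_c-x_{c'}-2\Delta)\ge2\Delta\Big(\frac{2(\phi_c-\phi_{c'})}\Delta-5\Big).$$
Using (19), the total decrease of the energy is at least
$$2\Delta h^2\Big(x_c-\bar v_c-\Delta+h^2\sum_{c'\sim c}(\phi_c-\phi_{c'})-10h^2\Delta\Big)=2\Delta h^2\big(x_c-\phi_c-(1+10h^2)\Delta\big).$$
This cannot be positive, because $\hat u$ is a minimizer. The symmetric argument applies at the minimum of $x_c-\phi_c$. Hence, in every cell,
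$$|x_c-\phi_c|\le(1+10h^2)\Delta\le Ch^{-2}.$$

**The risk.** For $s$ in the cell $c$, we have $|\hat u_s-x_c|\le q\Delta\le Ch^{-2}$ and $|\theta_s-\bar\theta_c|\le Ch^{-2}$. On the event (20), it follows that
$$|\hat u_s-\theta_s|\le|\phi_c-\mathbb E\phi_c|+Ch^{-2}.$$
Outside this event, $|\hat u_s-\theta_s|\le4$. Therefore $R(\theta)\le Ch^{-4}+16/n\le Cn^{-2/3}$.

Finally, $\max_c|\phi_c-\mathbb E\phi_c|\le Ch^{-2}\sqrt{\log n}$ with probability at least $1-1/n$. This gives the bound in the maximum norm. □
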